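# Trained deep graph networks obey a mean-field theory on every graph

Claude

*Autonomous unpublished manuscript*

**Significance.** Precise predictions of how graph neural networks generalize are usually derived for simple networks on random graphs. Experiments use deep trained networks on one given graph. We show that the random choice of labeled nodes already supports a precise theory. It holds for arbitrary graphs, features and labels, and it identifies the sparse regular graphs that a trained network cannot tell apart from a Gaussian matrix.

**Abstract.** Shi, Pan, Hu and Dokmanić computed the risks of a one-layer graph convolution network on a random community graph. They conjectured that the graph can be replaced by a Gaussian matrix, and observed that their predictions match deep networks on real data qualitatively. We prove a quantitative theory for deep nonlinear networks on fixed data, with all layers trained for any fixed number of gradient steps. Apart from a normalization, the graph, the features and the labels are arbitrary. Over a random train–test split, the trained network behaves like a system on a bounded-degree "backbone", driven by an independent Gaussian field. Both are determined by closed self-consistent equations. The error bound is non-asymptotic, and the backbone degree needed for a given precision depends neither on the data nor on the number of nodes. As an application, we remove the random graph from the Gaussian equivalence conjecture. A sparse regular expander of growing degree, used as background for planted communities, gives the same risks as a Gaussian matrix for all these networks if and only if its spectrum is semicircular.

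**Keywords:** graph neural network | transductive learning | mean-field theory | universality

Two kinds of theory address generalization in graph neural networks (GNNs). Complexity bounds apply to any data but are too loose to predict a learning curve [2, 3]. Statistical mechanics predicts the curve but needs a model of the data. Shi et al. [1] took the second route. They used the replica method to compute the risks of a simple graph convolution network (GCN) on the contextual stochastic block model (CSBM) [4], and explained how homophily and the label ratio shape double descent. Their calculation passes through a conjectured equivalence between binary and Gaussian adjacency matrices.

Their motivating experiments lie outside this framework in two ways. Most of the networks are nonlinear, with all layers trained. Moreover, a benchmark such as Cora or Chameleon is a single fixed object, and the reported curves are averages over train–test splits.

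We take this protocol literally and treat the split as the disorder. We derive mean-field equations and bound their error for every dataset (Theorem 1). We then show that the error can always be made small (Theorem 2). The graph may be sparse, dense or a mixture, and may contain short cycles or duplicated nodes. The features may have any dimension, and the labels may depend on the graph and the features in any way.

The equations also show how little randomness Gaussian equivalence needs. Under a weak delocalization condition, the risks depend on a background graph only through its spectrum (Theorem 3). For sparse regular expanders of growing degree, the semicircle law by itself is necessary and sufficient for Gaussian equivalence (Theorem 4).

### Outline

Section 1 sets up the problem. Section 2 states the mean-field theory, and Section 3 applies it to Gaussian equivalence. Section 4 discusses related work and limitations. Section 5 explains the method and deduces Theorem 1 from a central limit theorem. Section 6 concludes. The appendices complete the proofs.

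## 1. Motivation: one graph, many splits

Each of the $N$ nodes carries a vector of bits $s_i\in\{0,1\}^p$. All bits are independent, with arbitrary biases. The first bit has mean $\tau\in(0,1)$ and indicates whether $i\in V_{\rm train}$. The others can encode dropout or minibatches.

### Training as a node program

A *node program* of length $p$ computes vectors $a^k,h^k\in\mathbb R^N$ by

$$
a^k_i=f^k_i(h^1_i,\dots,h^{k-1}_i,s_i),\qquad h^k=K^ka^k,\qquad k=1,\dots,p. \tag{1}
$$

The matrices $K^k$ and the maps $f_i^k$ are deterministic and may depend on the whole dataset. The program is *$\Lambda$-regular* if:

- the operator norms satisfy $\|K^k\|\le\Lambda$;
- the partial derivatives of $f_i^k$ in $h$, of orders one to four, are bounded by $\Lambda$;
- changing $s_i$ changes $f_i^k$ by at most $\Lambda$.

Our main example is the training of a deep GCN with features $X\in\mathbb R^{N\times F}$, labels $y\in\{\pm1\}^N$ and graph filters $P_l$:

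$$
H^1=P_1XW_1,\qquad H^l=P_l\,\varphi(H^{l-1})W_l\quad(2\le l\le L).
$$

The output is $H^L\in\mathbb R^N$. For a loss $\ell$, backpropagation starts from $G^L_i=\mathbf 1\{i\in V_{\rm train}\}\,\ell'(y_i,H^L_i)$ and sets

$$
U^l=P_l^\top G^l,\qquad G^{l-1}=(U^lW_l^\top)\circ\varphi'(H^{l-1}).
$$

Gradient descent with step size $t$ and weight decay $r$ is

$$
W_1\leftarrow(1-tr)W_1-tX^\top U^1,\qquad W_l\leftarrow(1-tr)W_l-\tfrac tN\varphi(H^{l-1})^\top U^l. \tag{2}
$$

Fix the depth, the hidden widths, the number of steps and the initial $W_2,\dots,W_L$. The dimension $F$ and the initial $W_1$ are arbitrary. Normalize the data so that $\|X\|$ and $\|P_l\|$ are bounded. Let $\varphi$ and $\ell'$ be bounded with bounded derivatives, as for $\tanh$ and the cross-entropy loss. For $l\ge2$, let the entries of $U^l$ be smoothly clipped at any fixed level. If the filters have bounded absolute column sums, a high enough clipping level is never reached.

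The whole training run is then a regular node program. To see this, track $XW_1$ in place of $W_1$; its update uses the matrix $XX^\top$. Let each node hold a copy of $W_2,\dots,W_L$; their updates use the averaging matrix $O=\mathbf 1\mathbf 1^\top/N$. These weights stay in a fixed bounded set, so they can be cut off smoothly without changing the trajectory. Every node map is now affine or a sum of products of bounded smooth factors.

### What should a mean-field theory look like?

Take $L=1$ and one gradient step from zero. With $\mathcal K=P_1XX^\top P_1^\top$, the output is proportional to

$$
\tau(\mathcal Ky)_i+\sum_j\mathcal K_{ij}y_j\big(\mathbf 1\{j\in V_{\rm train}\}-\tau\big).
$$

The first term is deterministic and measures homophily as seen through the kernel. In the sum, a few large entries of $\mathcal K$ must be kept exactly. The many small entries add up to a Gaussian.

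This reasoning cannot simply be iterated. If $K^1$ is a normalized Hadamard matrix, it turns centered bits into nearly Gaussian coordinates, but $K^2=(K^1)^\top$ turns them back into bits. Neither matrix has a large entry. Strong interactions therefore have to be sought in the *response* of the network, which depends on the nonlinearities and on the training history.

## 2. A precise analysis of trained networks on a fixed graph

Stack the $p$ steps into vectors in $\mathbb R^{Np}$, and let $K$ be block diagonal with blocks $K^k$. A matrix is *$\Delta$-sparse* if each row and column has at most $\Delta$ nonzero entries. For a possibly random matrix, and likewise for a vector, put

$$
\|M\|_{(q)}=\Big(\frac1N\,\mathbb E\sum_{a,b}|M_{ab}|^q\Big)^{1/q}.
$$

An orthogonal matrix with small entries has $\|M\|_{(2)}=1$ but small $\|M\|_{(4)}$.

### The mean-field model

A *mean-field model* consists of two deterministic block lower triangular matrices $V,J$ and a covariance matrix $\Gamma$. We call $V$ the *backbone*. Let $z\sim\mathcal N(0,\Gamma)$ be independent of $s$. For $k=1,\dots,p$, define functions of $(z,s)$ by

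$$
\begin{aligned}
\hat a^k&=f^k(\hat h^1,\dots,\hat h^{k-1},s),\qquad \bar a^k=\mathbb E\hat a^k,\qquad \chi^{kl}=\mathbb E\,\frac{\partial\hat a^k}{\partial z^l},\\
\xi^k&=\hat a^k-\bar a^k-\sum_{l<k}\chi^{kl}z^l,\\
\hat h^k&=K^k\bar a^k+\sum_{l\le k}V^{kl}\xi^l+z^k .
\end{aligned} \tag{3}
$$

Here $\chi$ is the mean response to the field, and $\xi$ is what remains of $\hat a$ after its mean and its linear response are removed. With $\Omega=\operatorname{Cov}\xi(z,s)$, the self-consistent equations are

$$
V+J=K(I+\chi J),\qquad \Gamma=J\Omega J^\top. \tag{4}
$$

We want $V$ to be sparse and $J$ to have small entries. Two numbers measure how well a model achieves this:

$$
\delta=\|V+J-K(I+\chi J)\|_{(2)},\qquad \eta=\|J\|_{(4)}+\|\Gamma-J\Omega J^\top\|_{(4)}.
$$

Both are computed from the model, without running the program.

**Theorem 1 (Accuracy of the mean-field model).** *Consider a $\Lambda$-regular program of length $p$ and a mean-field model with $\|V\|,\|J\|,\|\Gamma\|\le\Lambda$, where $V$ is $\Delta$-sparse and $\Delta\ge1$. Let $\psi_i(h_i,s_i)$ be functions whose $h$-derivatives of orders one to four are bounded by $\Lambda$. Then*

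$$
\frac1N\sum_{i=1}^N\Big|\mathbb E\psi_i(h_i,s_i)-\mathbb E\psi_i\big(\hat h_i(z,s),s_i\big)\Big|\le C\big(\delta+\Delta^C\eta^c\big), \tag{5}
$$

*where $C,c>0$ depend only on $p$ and $\Lambda$.*

**Theorem 2 (Every dataset has an accurate model).** *For every $p,\Lambda$ there is $\Lambda'\ge\Lambda$, and for every $\varepsilon>0$ there is $\Delta_0=\Delta_0(p,\Lambda,\varepsilon)$, with the following property. Every $\Lambda$-regular program of length $p$, on any number of nodes, has a mean-field model with norms at most $\Lambda'$ and with $\Delta\le\Delta_0$ for which the bound (5), applied with $\Lambda'$, is at most $\varepsilon$.*

The model is built by a forward recursion in $k$ (Appendix B). Each coordinate in (3) depends on boundedly many bits and Gaussian variables. The average over $2^N$ splits thus reduces to boundedly many matrix operations and $O(N^2)$ integrals of bounded dimension.

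### Risks and accuracy

Define

$$
R_{\rm train}=\frac1{\tau N}\mathbb E\sum_{i\in V_{\rm train}}\ell(y_i,H^L_i),\qquad R_{\rm test}=\frac1{(1-\tau)N}\mathbb E\sum_{i\notin V_{\rm train}}\ell(y_i,H^L_i).
$$

Theorems 1 and 2 give both risks to within $O(\varepsilon)$. Since the absolute value in (5) is inside the sum, they also give the risk at almost every individual node.

Let $\widehat{\rm ACC}(\rho)$ be the expected number of test nodes whose mean-field margin exceeds $\rho$, divided by $(1-\tau)N$. Smoothing the indicator gives, for $0<\rho<1$,

$$
\widehat{\rm ACC}(\rho)-O(\varepsilon\rho^{-4})\le{\rm ACC}\le\widehat{\rm ACC}(-\rho)+O(\varepsilon\rho^{-4}).
$$

If the $\psi_i$ are also bounded, their average over nodes has variance $O(1/N)$, by Lemma 6 and (A1). A single split is therefore representative.

The field $z$ does not know which nodes are labeled. When $V$ couples each node only to itself, the training and test outputs at a node are two functions of the same Gaussian vector. This is the nonlinear analogue of the relation $R_{\rm train}=R_{\rm test}/(2q^*+1)^2$ in [1].

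## 3. Phenomenology: which graphs look Gaussian to a GNN?

The CSBM is a weak community signal on top of an Erdős–Rényi background. We now make the background deterministic. Let $P$ be a sequence of symmetric matrices with $P\mathbf 1=0$ and bounded norm. The main example comes from the adjacency matrix $A$ of a $d$-regular graph:

$$
P=\frac1{\sqrt d}\Big(A-\frac dN\mathbf 1\mathbf 1^\top\Big). \tag{6}
$$

The labels are independent uniform signs, and the filters are fixed polynomials in $P+\lambda yy^\top/N$. The second term models an overlaid expander of degree $|\lambda|\sqrt d$, within the classes if $\lambda>0$ and between them if $\lambda<0$.

The features are those of the CSBM, centered across nodes by $\Pi=I-O$:

$$
X=\Pi\Big(\sqrt{\mu/N}\,yu^\top+\Xi\Big).
$$

Here $u$ and $\Xi$ have independent $\mathcal N(0,1/F)$ entries, and $N/F\to\gamma\in(0,\infty)$.

In this section, a *trained GCN* has any fixed depth and hidden widths, a bounded activation with bounded continuous derivative, and the square or logistic loss. It starts from $W_1=0$ and fixed hidden weights, and makes any fixed number of steps (2). No clipping is used.

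**Theorem 3 (Only the spectrum matters).** *Suppose there are numbers $m_k$ such that*

$$
\|P^k-m_kI\|_{(4)}\to0\qquad\text{for every }k\ge1. \tag{7}
$$

*Then $R_{\rm train}$ and $R_{\rm test}$ converge for every trained GCN. The limits depend on $P$ only through the spectral moments $m_k$.*

The Gaussian counterpart of (6) is $P=\Pi\,\Xi^{\rm g}\,\Pi$, where $\Xi^{\rm g}$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/N$. The projections reflect the absence of degree fluctuations in a regular graph.

**Theorem 4 (Gaussian equivalence for deterministic graphs).** *Consider any sequence of $d$-regular graphs with $d\to\infty$, $d=N^{o(1)}$ and $\|P\|$ bounded. The following are equivalent.*

*(a) The spectral distribution of $P$ converges to the semicircle law on $[-2,2]$.*

*(b) For all $\lambda,\mu,\gamma,\tau$ and every trained GCN, $R_{\rm train}$ and $R_{\rm test}$ converge to the same limits as for the Gaussian counterpart.*

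The non-bipartite Ramanujan graphs of [20], with degree in this range, have diverging girth and hence satisfy (a). These explicit graphs are therefore Gaussian as far as a trained GCN can tell. Replacing each node by two twins creates an atom at zero in the spectrum and destroys the equivalence.

For $L=1$, the square loss and $r>0$, gradient descent with a small step converges geometrically, uniformly in $N$. The equality of risks then extends to ridge regression with any polynomial filter, the estimator considered in [1].

## 4. Discussion

### Related work on precise analyses of GNNs

Duranthon and Zdeborová extended the replica calculation of [1] to convex losses [5] and to many convolution steps [6]. Their networks have one trained layer and no activations, and their graphs are random. Ayday et al. [7] obtain exact errors for linear GNNs under a spectral model of the features and targets. Theorems 1 and 2 allow nonconvex training of all layers and use no model of the data.

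### Mean-field theory without a random matrix

The idea of using replicas to average over resamplings of a fixed dataset is due to Malzahn and Opper [8]; see also [9]. These works give heuristic single-site approximations for Gaussian process and generalized linear models.

Rigorous mean-field descriptions of first-order methods are known for matrices with independent entries [10, 11] and for matrices randomized by signs or signed permutations [12, 13]. Gorini et al. [14] treat polynomial iterations on deterministic matrices with entries of size $N^{-1/2+o(1)}$, and explain why the constant vector must be projected out. Their result is the closest to Theorem 3. Condition (7) asks for no rate of decay, so it admits sparse graphs, whose entries $d^{-1/2}$ are far larger. Theorem 2 needs no delocalization at all.

Several of our tools are borrowed. Subtracting the mean derivative is the device behind orthogonal approximate message passing [15]. The normal approximation follows Chatterjee's second-order Poincaré method [16]. The decomposition in Appendix B is a regularity lemma in the style of [17], combined with the idea of Kaplansky's density theorem. De and Servedio [18] pair a regularity lemma with a central limit theorem for low-degree polynomials. Keeping a cluster of sites exactly is familiar from quantum cluster theories [19], and Theorem 4 is in the spirit of quasirandomness [21].

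### Limitations

The constants depend on the depth, the hidden widths and the number of steps. The theorems therefore do not reach the ridgeless interpolation peak, which requires unbounded training time. ReLU has to be smoothed. The worst-case bound on $\Delta_0$ grows extremely fast, so Theorem 2 is a structural statement. For a particular dataset, the relevant estimate is (5).

## 5. Generalization via a Gaussian field

The idea is to manufacture the field $z$ from the bits themselves. If a vector $x(s)$ satisfied $x=J\xi(x,s)$, then by (4) the functions (3), evaluated at $z=x$, would solve the true program (1). We construct such an $x$ approximately and show that, locally, it looks Gaussian and independent of $s$.

Call a quantity *negligible* if it is at most $C\Delta^C\eta^c$. Throughout, $C$ and $c$ depend only on $p$ and $\Lambda$.

**Proposition 5.** *Under the hypotheses of Theorem 1 there is a centered random vector $x=x(s)$ such that:*

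*(i) $\mathbb Ex_a^4\le C$ for all $a$, and $\|\operatorname{Cov}\xi(x,s)\|\le C$;*

*(ii) $\|x-J\xi(x,s)\|_{(2)}$ and $\|\mathbb E\xi(x,s)\|_{(2)}$ are negligible;*

*(iii) $N^{-1}\sum_i\big|\mathbb E\psi_i(\hat h_i(x,s),s_i)-\mathbb E\psi_i(\hat h_i(z,s),s_i)\big|$ is negligible.*

*Proof of Theorem 1.* Differentiating (3) shows inductively that $\nabla_z\hat a$, $\nabla_z\xi$, $\nabla_z\hat h$ and $\chi$ have operator norm at most $C$. Put $\mathcal E=V+J-K(I+\chi J)$. At the point $(x,s)$ we have $\hat h=K\bar a+V\xi+x$ and $\hat a=\bar a+\chi x+\xi$. Hence

$$
\hat h-K\hat a=\mathcal E\xi+(I-K\chi)(x-J\xi).
$$

The second term is negligible by (ii). For the first,

$$
\|\mathcal E\xi\|_{(2)}\le\|\mathcal E\|\,\|\mathbb E\xi\|_{(2)}+\delta\,\|\operatorname{Cov}\xi\|^{1/2}.
$$

The relation $\hat a^k=f^k(\hat h^{<k},s)$ holds exactly, and the node maps are Lipschitz. Comparing with (1) one step at a time gives

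$$
\|h-\hat h(x,s)\|_{(2)}\le C\|\hat h-K\hat a\|_{(2)}\le C(\delta+\Delta^C\eta^c). \tag{8}
$$

The $\psi_i$ are Lipschitz in $h$, so (8) and (iii) imply (5). ∎

## 6. Conclusion

In transductive learning, a precise theory of generalization does not need a model of the data. The train–test split supplies enough randomness to reduce a trained deep network, on any graph, to a bounded-degree system in a Gaussian field. A stylized model is the case in which this system collapses to a single node, and for sparse regular expanders the spectrum decides whether that node is the Gaussian one. The main open problems are to obtain a moderate bound on $\Delta_0$ and to let the width and the training time grow with $N$.

## Appendix A. Proof of Proposition 5

In this appendix, $O(\cdot)$ hides factors $C\Delta^C$, and "sparse" means $O(1)$-sparse. We write $|\cdot|$ for the Euclidean norm. We use three elementary facts:

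- $\|M\|_{(4)}^2\le\sup|M_{ab}|\cdot\|M\|_{(2)}$.
- The restriction of $M$ to a fixed $n$-sparse pattern has $(2)$-norm at most $Cn^{1/4}\|M\|_{(4)}$.
- $\|M\|$ is at most the largest absolute row or column sum (Schur's test).

### A.1 Calculus for independent bits

Let $\partial_jg$ be the value of $g$ with bit $j$ set to one, minus its value with bit $j$ set to zero. For a vector $g$, let $\partial g$ be the matrix $(\partial_jg_a)_{a,j}$. The Efron–Stein inequality and its fourth-moment version [22] give, for scalar $g$ and any biases,

$$
\operatorname{Var}g\le\mathbb E|\partial g|^2,\qquad \mathbb E(g-\mathbb Eg)^4\le C\,\mathbb E|\partial g|^4. \tag{A1}
$$

Let $\sigma_j^2$ be the variance of bit $j$. Obtain $s^\rho$ from $s$ by keeping each bit with probability $\rho$ and resampling it otherwise. Expanding in products of centered bits gives

$$
\operatorname{Cov}(g,g')=\int_0^1\sum_j\sigma_j^2\,\mathbb E\big[\partial_jg(s)\,\partial_jg'(s^\rho)\big]\,d\rho. \tag{A2}
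$$

The same expansion shows that centered functions of $s$ and of $s^\rho$ have correlation at most $\rho$. The sum of the orthogonal projections onto these two spaces therefore has norm at most $1+\rho$. Consequently, for any $T=T(s,s^\rho)$,

$$
(1-\rho)\operatorname{Var}T\le\mathbb E\operatorname{Var}(T\mid s)+\mathbb E\operatorname{Var}(T\mid s^\rho). \tag{A3}
$$

**Lemma 6.** *Let $g$ be built from deterministic vectors by boundedly many sums, deterministic matrices of bounded norm, and regular node maps. Then $\|\partial g\|\le C$ for every $s$.*

*Proof.* Only the node maps need an argument. Taylor's formula gives

$$
\partial_j[f_i(h_i,s_i)]=\nabla f_i\cdot\partial_jh_i+r_{ij},\qquad |r_{ij}|\le C|\partial_jh_i|^2+C\,\mathbf 1\{\text{bit }j\text{ belongs to node }i\}.
$$

The row and column sums of $(|r_{ij}|)$ are at most $C(1+\|\partial h\|^2)$. Schur's test and induction finish the proof. ∎

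Applied to $\xi(z,\cdot)$, together with the Gaussian Poincaré inequality in $z$, the lemma gives $\|\Omega\|\le C$. Thus $\eta\le C$, and after adjusting constants we may assume $\eta\le1$.

### A.2 Construction of the field

By induction in (3), each coordinate $\xi_\alpha$ depends on a set $I_\alpha$ of coordinates of $z$ and a set $S_\alpha$ of bits, and both dependence patterns are sparse. Its $z$-derivatives of orders one to four are $O(1)$, and so is its change when a bit is flipped. The same holds for $\hat h$. Since $\mathbb E\xi_\alpha(z,s)=0$, we also have $|\xi_\alpha|=O(1+|z_{I_\alpha}|)$.

Define $x$ recursively in $k$ by

$$
\tilde\xi^k=\xi^k(x,s)-\mathbb E\xi^k(x,s)-\big(\mathbb E\nabla_z\xi^k(x,s)\big)x,\qquad x^k=\sum_{l\le k}J^{kl}\tilde\xi^l.
$$

This is possible because $\xi^k$ involves only $x^{<k}$. Both $\tilde\xi$ and $x=J\tilde\xi$ are centered. Lemma 6 applies to $x$, $\tilde\xi$ and $\xi(x,s)$, with constants independent of $\Delta$. With (A1), this proves (i).

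Put $D=\nabla_z\xi(x,s)-\mathbb E\nabla_z\xi(x,s)$. Let $B_{\alpha j}$ be the difference of $\xi_\alpha(x,\cdot)$ in bit $j$ with $x$ held fixed. Both matrices have fixed sparse patterns and entries $O(1)$. Moreover, $\mathbb ED=0$ and $(DJ)^p=0$. Taylor's formula gives $\partial\tilde\xi=D\,\partial x+B+\mathcal R$, and hence

$$
\partial\tilde\xi=(I-DJ)^{-1}(B+\mathcal R),\qquad |\mathcal R_{\alpha j}|=O\Big(\sum_{b\in I_\alpha}\big[(\partial_jx_b)^2+\mathbf 1\{j\in S_\alpha\}|\partial_jx_b|\big]\Big). \tag{A4}
$$

### A.3 Products of Jacobians have small entries

Consider a product $Q=D_1M_1\cdots D_nM_n$, where $n\le p+1$, each $D_k$ is $D$ or $B$, and each $M_k$ is $I$ or $J$. Fix a deterministic row vector $v$ and column vector $w$. Let $u^k$ and $w^k$ be the parts of $vQw$ to the left and right of $D_k$. We claim that, for every $s$,

$$
|\partial(vQw)|^2\le\sum_{k\le l}\sum_{a,b}\mathcal H_{ab}\,(u^k_a)^2(w^l_b)^2, \tag{A5}
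$$

where $\mathcal H(s)$ has nonnegative entries, has row and column sums $O(1)$, and does not depend on $v,w$.

To prove this, list the entries of $D_k$ on its pattern as a vector. The Taylor argument of Lemma 6 shows that the discrete Jacobian of this vector has norm $O(1)$. Let $E_{kj}$ be the change in $D_k$ when bit $j$ is flipped. Expand the change in $vQw$ and group terms by the first and last changed factor. This leaves two types of term.

The first type is $u^kE_{kj}w^k$. By the Jacobian bound, its squares sum over $j$ to $O\big(\sum(u^k_a)^2(w^k_b)^2\big)$, where $(a,b)$ runs over the pattern of $D_k$.

The second type is $u^kE_{kj}ME_{lj}w^l$, with $k<l$ and $\|M\|=O(1)$. By sparsity,

$$
|u^kE_{kj}|^2\le\sum_ad_{aj}(u^k_a)^2,\qquad |E_{lj}w^l|^2\le\sum_bd'_{bj}(w^l_b)^2,
$$

where $d_{aj}=O\big(\sum_b(E_{kj})_{ab}^2\big)$ and $d'_{bj}=O\big(\sum_a(E_{lj})_{ab}^2\big)$. The Jacobian bound shows that $d$ and $d'$, and hence $d\,d'^\top$, have row and column sums $O(1)$. This proves (A5). In particular,

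$$
|\partial(vQw)|=O\big(|w|\max_k\|u^k\|_\infty\big). \tag{A6}
$$

**Lemma 7.** *Let $J_n=J(DJ)^n$. For every deterministic matrix $M$, $\|MDJ_n\|_{(4)}$ is at most $\|M\|$ times a negligible quantity. Moreover, $\|J_n\|_{(4)}$ and $\|\mathcal R\|_{(2)}$ are negligible.*

*Proof.* We have $\|J_0\|_{(4)}\le\eta$. Suppose that $J_0,\dots,J_n$ have negligible $(4)$-norm. We bound the mean and the fluctuation of $MDJ_n$ separately.

For a unit vector $w$, the identity $\mathbb ED=0$ together with (A1) and (A6) gives

$$
(\mathbb E[DJ_n]w)_\alpha=\sum_{b\in I_\alpha}\operatorname{Cov}\big(D_{\alpha b},(J_nw)_b\big)=O\Big(\sum_{b\in I_\alpha}\sum_{m<n}\big(\mathbb E\max_a(J_m)_{ba}^2\big)^{1/2}\Big).
$$

The right side does not depend on $w$, so it bounds the norm of row $\alpha$. Averaging over $\alpha$ gives $\|\mathbb E[DJ_n]\|_{(2)}=O(\sum_{m<n}\|J_m\|_{(4)})$. Thus $M\,\mathbb E[DJ_n]$ has $(2)$-norm at most $\|M\|$ times a negligible quantity. Its entries are $O(\|M\|)$, so the same holds for its $(4)$-norm.

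For the fluctuation, apply (A5) with $v$ a row of $M$ and $w$ a coordinate vector. By Cauchy–Schwarz,

$$
\Big(\sum_{a,b}\mathcal H_{ab}(u_a^k)^2(w_b^l)^2\Big)^2=O(\|M\|^2)\sum_{a,b}\mathcal H_{ab}(u_a^k)^2(w_b^l)^4.
$$

Summing $(u^k_a)^2$ over the rows $v$ gives $O(\|M\|^2)$. The vectors $w^l$ are columns of some $J_m$ with $m\le n$. The second inequality in (A1) now yields

$$
\big\|MDJ_n-\mathbb E[MDJ_n]\big\|_{(4)}=O\Big(\|M\|\sum_{m\le n}\|J_m\|_{(4)}\Big).
$$

This proves the first claim for $n$. Taking $M=J$ controls $J_{n+1}$ and closes the induction.

Finally, let $\bar J=\sum_nJ_n$, so that $\partial x=\bar JB+\bar J\mathcal R$ by (A4). Since $B$ is sparse, $\|\bar JB\|_{(4)}$ is negligible. Since $\bar J\mathcal R=\partial x-\bar JB$ has entries $O(1)$, triangularity gives

$$
\|\partial x^k\|_{(4)}\le\text{negligible}+O\big(\|\mathcal R^{\le k}\|_{(2)}^{1/2}\big).
$$

By (A4), $\|\mathcal R^k\|_{(2)}=O(\|\partial x^{<k}\|_{(4)})$, and $\mathcal R^1=0$. Induction on $k$ finishes the proof. ∎

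### A.4 Approximate Gaussian integration by parts

For a deterministic row vector $v$ with $|v|=O(1)$, define

$$
e(v)^2=\sum_{n=0}^{p-1}\mathbb E\|v(DJ)^n\|_\infty^2+\mathbb E\big|v(I-DJ)^{-1}\mathcal R\big|^2 .
$$

Write $e_b$ for the value of $e$ at row $b$ of $J$. By Lemma 7, $N^{-1}\sum_be_b^2$ is negligible.

**Lemma 8.** *Let $g(z,s)$ depend on $O(1)$ bits and on $z_I$, where $|I|=O(1)$. Suppose that $g$ and its first two $z$-derivatives are $O(1+|z_I|)$. Then, with $g_b=\partial g/\partial z_b$,*

$$
\operatorname{Cov}\big(g(x,s),v\tilde\xi\big)=\sum_{b\in I}\mathbb Eg_b(x,s)\operatorname{Cov}(x_b,v\tilde\xi)+O\Big(e(v)+\sum_{b\in I}e_b\Big).
$$

*Proof.* By Taylor's formula, $\partial_j[g(x,s)]$ equals $\sum_bg_b\,\partial_jx_b$ plus a remainder whose absolute sum over $j$ is $O(1+|x_I|)$. By (A4), $\mathbb E\|\partial(v\tilde\xi)\|_\infty^2=O(e(v)^2)$. The remainder therefore contributes $O(e(v))$ to (A2). The main term is

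$$
\sum_{b\in I}\int_0^1\mathbb E[g_bT_b]\,d\rho,\qquad T_b=\sum_j\sigma_j^2\,\partial_jx_b(s)\,\partial_j(v\tilde\xi)(s^\rho).
$$

By (A2) again, $\int_0^1\mathbb ET_b\,d\rho=\operatorname{Cov}(x_b,v\tilde\xi)$. It remains to bound the variance of $T_b$.

Substitute (A4) in both factors and drop $\mathcal R$. This changes $T_b$ by $O(e_b+e(v))$ in $L^2$. Given $s^\rho$, the modified variable is $(\bar JBw)_b$ for a fixed $w$ with $|w|=O(1)$, and the bits of $s$ are still independent. By (A1) and (A6), its expected conditional variance is $O(e_b^2)$. Conditioning on $s$ similarly gives $O(e(v)^2)$.

By (A3), the standard deviation of $T_b$ is $O\big((e_b+e(v))/\sqrt{1-\rho}\big)$, which is integrable in $\rho$. Cauchy–Schwarz completes the proof. ∎

Let $\tilde\Gamma=\operatorname{Cov}x$. Suppose that $g$ depends on $O(1)$ bits and on $z_I$, with $|I|=O(1)$, and that its $z$-derivatives of orders one to three are $O(1+|z_I|)$. Then

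$$
|\mathbb Eg(x,s)-\mathbb Eg(z,s)|=O\Big(\sum_{a\in I}e_a+\sum_{a,b\in I}|\tilde\Gamma_{ab}-\Gamma_{ab}|\Big). \tag{A7}
$$

Indeed, differentiate $\mathbb Eg(\sqrt t\,x+\sqrt{1-t}\,z,s)$ in $t$. Apply Lemma 8, conditionally on $z$, to the terms containing $x_a$, and Gaussian integration by parts to those containing $z_a$. The derivative is

$$
\tfrac12\sum_{a,b\in I}(\tilde\Gamma-\Gamma)_{ab}\,\mathbb Eg_{ab}+O\Big(t^{-1/2}\sum_{a\in I}e_a\Big),
$$

and integration over $[0,1]$ gives (A7).

### A.5 Identification of the covariance

Let $\tilde\Omega=\operatorname{Cov}\tilde\xi$, so that $\tilde\Gamma=J\tilde\Omega J^\top$. Entrywise closeness of $\tilde\Omega$ and $\Omega$ would not suffice, because $J$ can add up many small errors. We first show that the small entries of both matrices carry little mass. Fix $\theta\in(0,1]$.

Let $M$ consist of the entries of $\tilde\Omega$ of modulus at most $\theta$. Its rows $M_\alpha$ have norm at most $C$. Schur's test, applied to $\tilde\Omega-M$, gives $\|M\|\le C/\theta$. Since $\mathbb ED=0$, Lemma 8 gives

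$$
|M_\alpha|^2=\operatorname{Cov}(\tilde\xi_\alpha,M_\alpha\tilde\xi)=O\Big(e(M_\alpha)+\sum_{b\in I_\alpha}e_b\Big).
$$

Averaging over $\alpha$ and using Lemma 7,

$$
\|M\|_{(2)}^2\le O(\theta)+\theta^{-1}\cdot\text{negligible}. \tag{A8}
$$

Next consider $\Omega$. If $S_\alpha\cap S_\beta=\emptyset$, put

$$
q(t)=\operatorname{Cov}\Big(\mathbb E_s\xi_\alpha(z,s),\ \mathbb E_s\xi_\beta\big(tz+\sqrt{1-t^2}\,z',s\big)\Big),
$$

where $z'$ is an independent copy of $z$. Then $q(0)=0$ and $q(1)=\Omega_{\alpha\beta}$. Gaussian integration by parts gives $q'(0)=0$, because $\mathbb E\nabla_z\xi(z,s)=0$. It also gives $|q''|=O(\sum_{a\in I_\alpha,b\in I_\beta}\Gamma_{ab}^2)$. Only $O(1)$ indices $\beta$ share a bit with $\alpha$, so $\Omega$ has absolute row sums $O(1)$. Its entries of modulus at most $\theta$ therefore have squared $(2)$-norm $O(\theta)$.

We now show by induction on $k$ that $\|\tilde\Gamma-\Gamma\|_{(4)}$ is negligible on the first $k$ blocks. Assume this for $k-1$. For $\alpha$ in the first $k$ blocks, $I_\alpha$ lies in the first $k-1$ blocks. Let $\epsilon_\alpha$ be the expression inside $O(\cdot)$ in (A7) for $I=I_\alpha$. Then $N^{-1}\sum_\alpha\epsilon_\alpha^2$ is negligible.

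Apply (A7) to $\xi_\alpha$ and to its first derivatives, all of which have mean zero at $(z,s)$. This gives

$$
|\mathbb E\xi_\alpha(x,s)|+\big(\mathbb E|\tilde\xi_\alpha-\xi_\alpha(x,s)|^2\big)^{1/2}=O(\epsilon_\alpha). \tag{A9}
$$

Applying (A7) to $\xi_\alpha\xi_\beta$ then gives

$$
|\tilde\Omega_{\alpha\beta}-\Omega_{\alpha\beta}|=O\Big(\epsilon_\alpha+\epsilon_\beta+\sum_{a\in I_\alpha,\,b\in I_\beta}|\tilde\Gamma_{ab}-\Gamma_{ab}|\Big).
$$

Use this bound where either matrix exceeds $\theta$ in modulus, which is an $O(\theta^{-2})$-sparse pattern. Elsewhere use the two bounds on small entries. On the first $k$ blocks we obtain

$$
\|\tilde\Omega-\Omega\|_{(2)}^2\le O(\theta)+\theta^{-2}\cdot\text{negligible}.
$$

Choosing $\theta$ to be a small power of $\eta$ makes this negligible. Hence $\tilde\Gamma-J\Omega J^\top=J(\tilde\Omega-\Omega)J^\top$ is negligible on these blocks in the $(2)$-norm, and also in the $(4)$-norm because its entries are bounded. Since $\|\Gamma-J\Omega J^\top\|_{(4)}\le\eta$, the induction closes.

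Now (A9) proves (ii), because $x-J\xi=J(\tilde\xi-\xi)$. Applying (A7) to $\psi_i(\hat h_i(\cdot,s),s_i)$ proves (iii). ∎

## Appendix B. Construction of the backbone

Thresholding a matrix can greatly increase its operator norm. The following lemma separates large from small entries while keeping the norm under control.

**Lemma 9.** *Let $\delta_0>0$ and let $\omega$ be a positive nonincreasing function. There is $\Delta_*$ such that every square matrix $M$ with $\|M\|\le1$ admits $\Delta\le\Delta_*$, a $\Delta$-sparse matrix $V$ and a matrix $J$ with*

$$
\|V\|\le2,\qquad\|J\|\le3,\qquad\|M-V-J\|_{(2)}\le\delta_0,\qquad\|J\|_{(4)}\le\omega(\Delta).
$$

*Proof.* Let $M_t$ keep the entries of $M$ of modulus above $t$. It is $t^{-2}$-sparse, and $\|M_t\|\le1/t$ by Schur's test. Along a decreasing sequence of thresholds, the increments of $M_t$ have disjoint supports. Their squared $(2)$-norms therefore sum to at most one.

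*Step 1: a sparse approximation of bounded norm.* Given $\theta,t_0\in(0,1)$, we find $t\le t_0$ and $U$ with $\|U\|\le2$ and $\|U-M_t\|_{(2)}\le4\sqrt\theta$. Both $1/t$ and the sparsity of $U$ will be bounded in terms of $\theta$ and $t_0$.

For each $t$, choose an odd polynomial within $\theta$ of $\min(\sigma,1)$ for $\sigma\in[0,1/t]$. Apply it to the singular values of $M_t$ to obtain $U_t$, so that $\|U_t\|\le2$. This matrix is a linear combination of products $M_t(M_t^\top M_t)^n$. Hence $U_t$ and $M_t-U_t$ are $\Delta_t$-sparse, with $\Delta_t$ depending only on $t$ and $\theta$.

Put $t'=\min(t/2,\theta/\sqrt{\Delta_t})$. Iterating $t\mapsto t'$ from $t_0$, we reach within $\theta^{-2}+1$ steps a threshold with $\|M_{t'}-M_t\|_{(2)}\le\theta$.

Let $Z$ be $M_t$ with each singular value $\sigma$ replaced by $(\sigma-1)_+$. Then $\|M_t-U_t-Z\|\le\theta$ and $\|Z\|_{(2)}\le1$. Write $\langle M,Z\rangle=N^{-1}\operatorname{tr}M^\top Z$, and let $\|Z\|_*$ be the nuclear norm. We have

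$$
\langle M_t,Z\rangle=\|Z\|_{(2)}^2+\|Z\|_*/N,\qquad\langle M,Z\rangle\le\|Z\|_*/N.
$$

On the support of $M_t-U_t$, the matrix $M_t-M$ has $(2)$-norm at most $\theta+t'\sqrt{\Delta_t}\le2\theta$. Therefore

$$
\|Z\|_{(2)}^2\le\langle M_t-M,Z\rangle\le\theta+\langle M_t-M,M_t-U_t\rangle\le5\theta,
$$

and $U=U_t$ has the required properties.

*Step 2: a gap between two scales.* Apply Step 1 repeatedly to obtain thresholds $t_1>t_2>\cdots$ and matrices $U_n$, of sparsity $\Delta_n$, with $\|U_n-M_{t_n}\|_{(2)}\le\delta_0/3$. At stage $n+1$, choose the parameters so small that also

$$
\|M-U_{n+1}\|_{(4)}\le\sqrt{t_{n+1}}+\big(3\|U_{n+1}-M_{t_{n+1}}\|_{(2)}\big)^{1/2}\le\omega(\Delta_n).
$$

For some $n\le9\delta_0^{-2}+1$ we have $\|M_{t_{n+1}}-M_{t_n}\|_{(2)}\le\delta_0/3$. Take $V=U_n$ and $J=M-U_{n+1}$. ∎

The lemma extends to $n$ matrices presented one at a time, each depending on the earlier decompositions, with one common value of $\Delta$ bounded by some $\Delta_*(n,\omega)$. To see this by induction, write $\omega_\Delta(\cdot)=\omega(\max(\Delta,\cdot))$. Decompose the first matrix using a positive nonincreasing minorant, on the integers, of

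$$
\Delta\mapsto\omega_\Delta\big(\Delta_*(n-1,\omega_\Delta)\big).
$$

If it receives sparsity $\Delta$, decompose the others using $\omega_\Delta$. Every diffuse part is then bounded by $\omega$ evaluated at the largest sparsity.

*Proof of Theorem 2.* Suppose that the first $k-1$ block rows of $V$ and $J$, and the covariance of $z^{<k}$, have been chosen. Then (3) determines $\bar a^k$, $\chi^{kl}$, $\xi^k$ and the first $k$ blocks of $\Omega$. It also determines

$$
M^{kl}=\big(K(I+\chi J)\big)^{kl},\qquad l\le k,
$$

because $\chi$ is strictly lower triangular. Decompose each $M^{kl}$, after rescaling, by Lemma 9 to obtain $V^{kl}$ and $J^{kl}$. Set $\Gamma=J\Omega J^\top$ on the first $k$ blocks. This extends the previous choice.

By Section A.1, the norms of $\chi$ and $\Omega$ at step $k$ are bounded in terms of the earlier norms, independently of sparsity. All norms are therefore at most some $\Lambda'(p,\Lambda)$, whatever $\delta_0$ and $\omega$ are.

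The resulting $V$ is $p\Delta$-sparse, with $\delta\le p^2\Lambda'\delta_0$ and $\eta\le p^2\Lambda'\omega(\Delta)$. Choose $\delta_0$ and $\omega$ so that each term in (5) is at most $\varepsilon/2$ for every $\Delta$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Polynomials in the graph and the features

Let $Y=\Pi\Xi\Xi^\top\Pi$ and assume (7). We claim that every fixed noncommutative polynomial $M$ in $P,Y,O$ satisfies

$$
\|M-m(M)I\|_{(4)}\to0, \tag{C1}
$$

where the number $m(M)$ depends only on the polynomial, on $\gamma$ and on the $m_k$.

The matrix $O$ annihilates $P$ and $Y$, and $\|O\|_{(4)}\to0$. It therefore suffices to treat a word in $P$ and $Y$. By Wick's formula, its expectation is a finite sum of matrices $P^j\Pi$. Their coefficients are polynomials in $N/F$, $1/N$ and the normalized traces of the $P^j\Pi$. The coefficients converge, so (7) handles the expectation.

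Each entry of the word has gradient at most $N^{-1/2}\operatorname{poly}(\|\Xi\|)$ with respect to the underlying standard Gaussians. The Gaussian Poincaré inequality in $L^4$ gives $\|M-\mathbb EM\|_{(4)}^4=O(1/N)$. This proves (C1).

The same fluctuation bound applies to powers of $\Pi\Xi^{\rm g}\Pi$. Their expectations are multiples of $\Pi$, by rotation invariance. By Wigner's theorem, the Gaussian counterpart therefore satisfies (7) with the semicircle moments.

The risks are bounded by a polynomial in the norms of the Gaussian matrices, so they are uniformly integrable. Passing to subsequences, we may condition on these matrices. We then assume that their norms are bounded by fixed constants and that (C1) holds deterministically.

### C.2 Reduction to a single node

Call a program *homogeneous* if its node maps and bit distributions depend on neither $i$ nor $N$, and each $K^k$ is one of $I,P,Y,O$. Each of these matrices maps $\mathbf 1$ to $\mathbf 1$ or to $0$.

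For a regular homogeneous program, build a mean-field model recursively by

$$
M=K(I+\chi J),\quad V^{kl}=m(M^{kl})I,\quad J=M-V,\quad\Gamma^{kl}=m\big((J\Omega J^\top)^{kl}\big)I. \tag{C2}
$$

Inductively, the nodes in (3) are independent and identically distributed. The blocks of $\chi$ and $\Omega$ are thus multiples of $I$, and those of $J$ are fixed polynomials in $P,Y,O$. The matrix $\Gamma$ is positive semidefinite because $m$ is a limit of normalized traces. The single-node law does not depend on $N$.

This model has $\delta=0$ and $\Delta\le p$, and $\eta\to0$ by (C1). By Theorem 1, $N^{-1}\sum_i\mathbb E\psi(h_i,s_i)$ converges for smooth $\psi$ with bounded derivatives.

Moreover, $|\hat h_i(x,s)|\le C'(1+|x_i|)$, with $C'$ independent of $N$. By (8) and Proposition 5(i),

$$
\lim_{\rho\to\infty}\limsup_N\frac1N\sum_i\mathbb E\big[|h_i|^2\,\mathbf 1\{|h_i|>\rho\}\big]=0. \tag{C3}
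$$

Convergence therefore extends to continuous $\psi$ of at most quadratic growth.

Now allow node maps that are merely continuous with at most linear growth. Also allow an error of vanishing $(2)$-norm in each matrix multiplication. We claim that $h$ can still be approximated arbitrarily well, in $\limsup_N\|\cdot\|_{(2)}$, by regular homogeneous programs.

Suppose this holds for $h^{<k}$. Then $h^{<k}$ satisfies (C3). Hence $f^k(h^{<k},s)$ is approximated by $\tilde f(h^{<k},s)$ for a smooth, compactly supported $\tilde f$. Choose the approximation of $h^{<k}$ finely enough relative to the Lipschitz constant of $\tilde f$. This proves the claim for $h^{\le k}$.

It follows that (C3), and the convergence of all continuous observables of quadratic growth, hold for these programs too. The limits depend only on $m$, as one sees by interleaving two sequences with the same $m$.

*Proof of Theorem 3.* Treat $y_i$ as one of the bits of node $i$. Multiplication by $yy^\top/N$ then consists of two node maps of linear growth and one application of $O$.

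Given $y$, the features have the law of $\Pi(I+b\,yy^\top/N)\Xi$, where $b=\sqrt{1+\mu}-1$. In operator norm, this differs by $O(|\mathbf 1^\top y|/N)$ from $(I+b\,yy^\top/N)\Pi\Xi$. Multiplication by $XX^\top$ is therefore expressed through $Y$, with an error of vanishing $(2)$-norm.

During the fixed number of steps (2), all node vectors have Euclidean norm $O(\sqrt N)$, so the hidden weights stay bounded. After cutting the weights off, all node maps are continuous with at most linear growth. Both losses grow at most quadratically, and the preceding argument applies. ∎

### C.3 The semicircle law forces delocalization

*Proof of Theorem 4.* Assume (a). By Theorem 3 and Section C.1, it suffices to prove (7).

Let $A_k$ count non-backtracking walks of length $k$. Then

$$
A_1=A,\qquad A_2=A^2-dI,\qquad A_{k+1}=AA_k-(d-1)A_{k-1}\quad(k\ge2).
$$

Let $u_0=1$, $u_1(x)=x$ and $u_{k+1}=xu_k-u_{k-1}$. These polynomials are orthonormal for the semicircle law.

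Fix $k\ge1$. On $\mathbf 1^\perp$, the recursions show that $d^{-k/2}A_k-u_k(P)\to0$ in operator norm. The direction $\mathbf 1$ contributes $O(d^k/N)=o(1)$ to the squared $(2)$-norm. With (a), we obtain

$$
\|d^{-k/2}A_k-u_k(P)\|_{(2)}\to0,\qquad\frac1N\sum_{i,j}(A_k)_{ij}^2=(1+o(1))\,d^k.
$$

Every row of $A_k$ sums to $d(d-1)^{k-1}=(1+o(1))d^k$. Subtracting gives

$$
\frac1N\sum_{i,j}(A_k)_{ij}\big((A_k)_{ij}-1\big)=o(d^k).
$$

The entries are nonnegative integers, and $n^2\le2n(n-1)$ for $n\ge2$. The entries larger than one therefore contribute $o(1)$ to $\|d^{-k/2}A_k\|_{(2)}$.

Thus $u_k(P)$, whose entries are bounded, is within $o(1)$ in $(2)$-norm of a matrix with entries in $\{0,d^{-k/2}\}$ and row norms at most one. Hence $\|u_k(P)\|_{(4)}\to0$. Expanding $P^k$ in the polynomials $u_j$ gives (7).

Conversely, assume (b). Take $\lambda=\mu=0$, the square loss, and one layer with a polynomial filter $Q(P)$. Make one step of size $t$. With $\mathcal K=Q(P)XX^\top Q(P)$, averaging over the labels and the split gives

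$$
\tau R_{\rm train}+(1-\tau)R_{\rm test}=1-\frac{4t\tau}N\,\mathbb E\operatorname{tr}\mathcal K+\frac{4t^2\tau}N\,\mathbb E\operatorname{tr}\mathcal K^2 .
$$

Agreement with the Gaussian limit at two values of $t$ determines the limit of the linear coefficient. Since $\mathbb EXX^\top=\Pi$, the quantity $N^{-1}\operatorname{tr}Q(P)^2$ converges to its semicircle value for every $Q$. Every polynomial is a difference of two squares, so all spectral moments converge. This is (a). ∎
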